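\documentclass[12pt,a4paper,oneside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[paper=a4paper,margin=28mm]{geometry}
\usepackage{dsfont}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IQ}{\mathbb{Q}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IS}{\mathbb{S}}
\newcommand{\IW}{\mathbb{W}}
\newcommand{\I}{\mathds{1}}
\newcommand{\FF}{\mathfrak{F}}
\newcommand{\GG}{\mathfrak{G}}
\newcommand{\Inv}{\mathcal{I}}
\newcommand{\bX}{\boldsymbol{X}}

\newtheorem{Sa}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Kor}{Corollary}[section]

\begin{document}

\title{Swapping histories: testing the Markov property against duration
dependence without smoothness assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If the duration of a disease affects mortality beyond age and current
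condition, the health history is not Markovian. We test the Markov property
from $n$ independent, continuously recorded and possibly right-censored
multi-state histories, which may carry a real-valued marker with continuous
paths. Two histories are cut where they meet, and their futures are exchanged.
The resulting test keeps its level in finite samples under every strong Markov
law. It is consistent against every non-Markovian law in three designs: no
marker; an arbitrary marker with one non-absorbing state; and a non-degenerate
marker with several states and no fixed transition ages. In these designs, given
a bounded intensity and positive information, it also attains the asymptotic
power envelope against a prespecified Cox-type duration effect of order
$n^{-1/2}$. None of this requires smoothness in age or in the marker. One marker
is the limit. With two or more, a test that is valid for all Markov diffusions
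with smooth drift and mortality has no power beyond its level against any law
that is absolutely continuous with respect to killed Brownian motion with a
normal initial value. The same holds for one marker if validity is demanded
under the ordinary, instead of the strong, Markov property.
\end{abstract}

\section{Introduction}\label{intro}

Multi-state models of morbidity usually assume that age and the current state
summarise a person's history. \citet{Radloff2021} examine this assumption for the
mortality after dementia onset. They treat the disease duration as a covariate in
the kernel estimator of \citet{Nielsen1995} and compare the estimates with and
without it, following \citet{Gozalo1993}. Their test is consistent. It needs a
twice differentiable intensity, its level is asymptotic, and it works at a rate
slower than $\sqrt n$. They close by proposing further covariates and a
simultaneous test for all transitions. For a progressive disease, the first
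covariate to add is its severity, because duration may predict death only by
standing in for severity. One then asks whether state and severity together are
Markovian.

Without such a marker, much is known. In the illness-death model, the hypothesis
is quasi-independence of the ages at onset and at death, for which there are rank
tests \citep{Tsai1990,Efron1992,Rodriguez2012}, and the Cox score test is
asymptotically efficient against a specified duration effect. Landmark log-rank
tests cover general state spaces \citep{Titman2022}. With a continuous marker, the
hypothesis is a conditional independence given a continuous variable.
\citet{Shah2020} show that, without further restrictions, no valid test of such a
hypothesis has power beyond its level. Accordingly, existing tests for processes
with continuous states assume smooth transition laws
\citep{AitSahalia2010,Chen2012}, rates for estimated nuisance functions
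\citep{Christgau2023} or Gaussianity \citep{Naepels2026}. For random vectors,
\citet{Hore2025} obtain finite-sample validity from an assumed stochastic
monotonicity.

We show that continuity of the paths can replace these assumptions. When two
independent strong Markov processes meet, their futures may be exchanged without
changing the joint law. This is the path switching of \citet{Karlin1959}.
Repeating it for random pairs gives a Monte Carlo test in the sense of
\citet{Besag1989}. In discrete time with finitely many states, such moves are
familiar from exact tests for Markov chains \citep{Takemura2012,Besag2013}, and
\citet{Berrett2020} use pairwise exchanges when a conditional law is known. With a
diffusive marker, however, no two persons share a marker value at any given age,
or at the moment when one of them dies. It is therefore unclear how much the
meetings reveal about mortality.

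Our main result, Theorem~\ref{main.th}, says that asymptotically they reveal
everything. A single test has three properties. Its level holds in finite samples
under all strong Markov laws. It is consistent against every non-Markovian law in
the designs (A)--(C) of Section~\ref{assump}, which include all multi-state models
without a marker and all survival models with one continuous marker. And in these
designs, for a bounded intensity and positive information, it has the largest
possible limiting power against a prespecified Cox-type effect of order $n^{-1/2}$.
We know of no earlier test that combines these properties. The hypothesis concerns
the whole history, including the dynamics of the marker, which has to be recorded
continuously. In the survival model, validity and consistency for the observed
sequence remain available from finitely many common visits
(Corollary~\ref{visits.cor}). Theorem~\ref{imposs.th} shows, already for Brownian
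markers, that neither a second marker nor the ordinary Markov property can be
accommodated.

The proof has two main parts. Theorem~\ref{inv.th} shows that invariance under
swaps forces the Markov property, and that the statistics conserved by swaps are
orthogonal to departures from it. Its starting point is a crossing inequality of
Karlin--McGregor type. Such inequalities are used by \citet{AitSahalia2002} to tell
diffusions from jump processes, and by \citet{Lowther2009} to study limits of
one-dimensional diffusions without killing. The latter is the closest
probabilistic work. Theorem~\ref{clt.th} is a central limit theorem for the
randomisation distribution under an arbitrary swap invariant law. It treats swaps
like the collisions in the gas model of \citet{Kac1956}, whose fluctuations are
governed by a linearised collision operator \citep{McKean1975}, and it uses
exchangeable pairs \citep{Stein1986}.

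\section{Marker Model and Hypothesis}

\subsection{Histories and swaps}\label{hist}

Let $\IS$ be a finite set of states. Some are absorbing, and we call the others
active. A history is a path $X=(J,V)$ over the ages $t\in[0,1]$. The state $J$ is
right-continuous with finitely many jumps in $\IS$. The marker $V$ is continuous
with values in $\IR^q$, where $q=0$ means that there is none. Both stay constant
once $J$ is absorbed. The set $\Omega$ of histories, with the $\sigma$-algebra of
the coordinates, is a standard Borel space. Past and future are
$\FF_t:=\sigma(X(u),u\le t)$ and $\GG_t:=\sigma(X(u),u\ge t)$.

A law $P$ on $\Omega$ is \emph{Markovian} if, for every $t$, $\FF_t$ and $\GG_t$
are conditionally independent given $X(t)$. It is \emph{strong Markov} if there is
a probability kernel $\Gamma$ such that, for every $(\FF_t)$-stopping time
$\tau\le1$,
\begin{equation}\label{strong.eq}
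P\big(X(\tau\vee\cdot)\in\cdot\mid\tau,X(\tau\wedge\cdot)\big)
=\Gamma(\tau,X(\tau);\cdot)\quad\text{a.s.}
\end{equation}
The kernel is only required to be measurable in age and marker. For $q=0$ the two
notions coincide (Lemma~\ref{finite.lem}). Independent right-censoring is
represented by an additional absorbing state. This preserves \eqref{strong.eq},
because the remaining time to censoring of a person under observation is
independent of the history, with a law that depends only on age. All statements
below refer to the observed history.

For $s\in[0,1]$ and $x,x'\in\Omega$, define the first meeting
\[
\tau_s:=\inf\{u\in[s,1]:x(u)=x'(u)\},\qquad\inf\emptyset:=\infty .
\]
A finite infimum is attained, by right-continuity. Between consecutive jumps of the
two states, a meeting is a zero of a continuous function, so $\tau_s$ is
measurable. Whether $\tau_s\le u$ is decided by the paths up to $u$. The
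\emph{swap} $S_s(x,x'):=(\tilde x,\tilde x')$ is given by
\[
(\tilde x(u),\tilde x'(u)):=
\begin{cases}(x(u),x'(u)),&u<\tau_s,\\(x'(u),x(u)),&u\ge\tau_s.\end{cases}
\]
It is a measurable involution of $\Omega^2$. We call $P$ \emph{swap invariant} if
$S_s$ preserves $P\otimes P$ for every rational $s\in[0,1]$.

\begin{Lem}\label{swap.lem}
If $P$ is strong Markov, then $S_s$ preserves $P\otimes P$ for every $s\in[0,1]$.
\end{Lem}

\begin{proof}
Let $X,X'$ be independent with law $P$. Put $\tau:=\tau_s\wedge1$ and
$\xi:=(\tau,X(\tau\wedge\cdot),X'(\tau\wedge\cdot))$. If one path is held fixed,
$\tau$ is a stopping time for the other. For bounded measurable $g,f_1,f_2$,
\begin{align*}
\IE\big[g(\xi)f_1(X(\tau\vee\cdot))f_2(X'(\tau\vee\cdot))\big]
&\stackrel{(i)}{=}\IE\big[g(\xi)\,\Gamma f_1(\tau,X(\tau))\,f_2(X'(\tau\vee\cdot))\big]\\
&\stackrel{(ii)}{=}\IE\big[g(\xi)\,\Gamma f_1(\tau,X(\tau))\,\Gamma f_2(\tau,X'(\tau))\big].
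\end{align*}
Here (i) is \eqref{strong.eq} conditionally on $X'$, and (ii) is \eqref{strong.eq}
conditionally on $X$. On $\{\tau_s\le1\}=\{X(\tau)=X'(\tau)\}$, the two futures are
thus independent and identically distributed given $\xi$. Elsewhere, $S_s$ is the
identity.
\end{proof}

\subsection{Assumptions and hypotheses}\label{assump}

The hypotheses are
\[
H_0:\ P\text{ is strong Markov},\qquad H_1:\ P\text{ is not Markovian}.
\]
Theorem~\ref{imposs.th}(b) will explain why the laws in between are not added to
$H_0$. For statements about power, histories must have occasion to meet. We
consider three designs.
\begin{itemize}
\item[(A)] There is no marker, $q=0$.
\item[(B)] It is $q=1$ and there is one active state.
\item[(C)] It is $q=1$ and $P(J(t-)\ne J(t)=j)=0$ for all $t>0$ and active $j$.
For all $0<r<t$ and active $j$, the measure
$P(V(r)\in\cdot\,,\ J\equiv j\text{ on }[r,t]\mid\GG_t)$ has almost surely no atoms
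outside a non-random countable set.
\end{itemize}
Designs (A) and (B) place no restriction on the law. Design (C) holds, for example,
if $P$ is absolutely continuous with respect to the law of a jump process with
intensities and an independent Brownian marker, stopped at absorption. Some
condition is needed there: if the marker is constant in time and continuously
distributed, histories never meet.

For local power, fix a transition $j\to k$, such as from dementia to death. Let
$N(t)$ count these transitions and put $Y(t):=\I_{\{J(t-)=j\}}$. Fix also a bounded
predictable process $H$ on $\Omega$. The leading example is the duration $D(t)$ of
the disease, or a function of age and duration.
\begin{itemize}
\item[(L)] For a bounded measurable function $\alpha\ge0$, the process $N$ has the
intensity $\lambda(t):=\alpha(t,V(t))Y(t)$ under $P$.
\end{itemize}
Then $M(t):=N(t)-\int_0^t\lambda(u)du$ is a square-integrable martingale. Integrals
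over age without limits extend over $[0,1]$. The Cox-type alternatives $P_\theta$
multiply the intensity by $e^{\theta H(t)}$, that is,
\begin{equation}\label{tilt.eq}
\frac{dP_\theta}{dP}
=\exp\Big\{\theta\int H\,dN-\int(e^{\theta H}-1)\lambda\,dt\Big\}.
\end{equation}
Let $\bar H(t,v)$ be a bounded version of the conditional expectation of $H(t)$
given $(t,V(t))=(t,v)$ under the measure $Y(t)\,dt\,dP$. We split the score
$\ell:=\int H\,dM$ into
\[
\ell_0:=\int\bar H(t,V(t))\,dM(t)\quad\text{and}\quad\ell_1:=\ell-\ell_0 .
\]
These are orthogonal in $L^2(P)$, and the information for $\theta$ is
\[
\sigma^2:=\IE\ell_1^2=\IE\int\{H(t)-\bar H(t,V(t))\}^2\lambda(t)\,dt .
\]

Note that $H_1$ contains all duration effects. If $P$ is Markovian and $N$ has a
bounded intensity, then for almost every $t$ this intensity is the $L^1$-limit of
$h^{-1}\IE[N(t+h)-N(t)\mid\FF_t]$ as $h\downarrow0$, and hence a function of $X(t)$.

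\subsection{Invariants of the swaps}

Let $P$ be swap invariant. For $\psi\in L^2(P)$ put
\[
\Delta_s\psi(x,x'):=\psi(x)+\psi(x')-\psi(\tilde x)-\psi(\tilde x').
\]
This is well defined in $L^2(P\otimes P)$, with norm at most $4\|\psi\|$. We call
$\psi$ an \emph{invariant} if $\Delta_s\psi=0$ almost surely for every rational
$s$. The invariants form a closed subspace $\Inv$ which contains the constants.

\begin{Sa}\label{inv.th}
Let $P$ be swap invariant and satisfy (A), (B) or (C).
\begin{itemize}
\item[(a)] $P$ is Markovian.
\item[(b)] Let $\psi\in\Inv$ and $t\in[0,1]$. Let $Z$ be bounded and
$\FF_t$-measurable, and let $F\in L^2(P)$ be $\GG_t$-measurable with
$\IE[F\mid X(t)]=0$. Then $\IE[\psi\,(Z-\IE[Z\mid X(t)])\,F]=0$.
\end{itemize}
\end{Sa}

\begin{proof}
Let $P_t^*$ be the law of two histories $X,X'$, each with law $P$, which share the
value $X(t)=X'(t)$ and are conditionally independent given it. A prime denotes
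evaluation at $X'$, a bar denotes conditional expectation given $X(t)$, and
$\Psi:=\psi(X)+\psi(X')$. For bounded $Z$ and $F$, measurable for $\FF_t$ and
$\GG_t$ respectively, consider the identity
\begin{equation}\label{key.eq}
\IE_t^*\big[\Psi\,(Z-Z')(F-F')\big]=0 .
\end{equation}
By symmetry, and after integrating out $X'$, its left side equals
\[
2\,\IE\big[\psi\{(Z-\bar Z)(F-\bar F)+\mathrm{Cov}(Z,F\mid X(t))\}\big].
\]
Suppose that \eqref{key.eq} holds for a given $Z$, all $F$ and all $\psi\in\Inv$.
Take $\psi=1$ and note that $F$ may be multiplied by any bounded function of $X(t)$.
This shows that the conditional covariance vanishes, so $\IE[Z\mid\GG_t]=\bar Z$.
General $\psi$ then gives (b) for this $Z$, first for bounded $F$ and then by
continuity. We may assume $0<t<1$, since otherwise $Z=Z'$ or $F=F'$. Also $F=F'$ if
$J(t)$ is absorbing. It thus suffices to work on $\{J(t)=j\}$, for an active state
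$j$ of positive probability.

\emph{Design (A).} On this event, $P_t^*$ is a multiple of the restriction of
$P\otimes P$ to $\{J(t)=J'(t)=j\}$. Let $F$ be $\GG_{t'}$-measurable with $t'>t$, and
let $s\in(t,t')$ be rational. The function
$\I_{\{J(s)=J'(s)=j\}}\Psi(Z-Z')(F-F')$ changes sign under $S_s$, so it has mean zero
under $P\otimes P$. Letting $s\downarrow t$ gives \eqref{key.eq}. By
right-continuity, the $\GG_{t'}$ with $t'>t$ generate $\GG_t$, which settles (A).

\emph{A crossing identity for $q=1$.} Now $P_t^*$ may be singular to $P\otimes P$.
Fix a rational $r<t$ and $a\in\IR$, and put $C:=\{J\equiv j\text{ on }[r,t]\}$. For
$B_1,B_2\in\FF_r$ let
\[
A_1:=B_1\cap C\cap\{V(r)\le a\},\qquad A_2:=B_2\cap C\cap\{V(r)\ge a\}.
\]
We claim that
\begin{equation}\label{cross.eq}
\IE_t^*\big[\Psi\,\I_{A_1\times A_2}\,(F-F')\big]=0 .
\end{equation}
By symmetry, the same then holds for $A_2\times A_1$.

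Write $y:=X(t\vee\cdot)$ for the future, and define $u_i(y):=P(A_i\mid y)$,
$v_i(y):=\IE[\psi\I_{A_i}\mid y]$ and $w(y):=\IE[\psi^2\mid y]$. Under both
$P\otimes P$ and $P_t^*$, the conditional expectation of
$\Psi^e\I_{A_1\times A_2}$ given $(y,y')$ is $Q_e(y,y')$ for $e=0,1$, where
\[
Q_0(y,y'):=u_1(y)u_2(y'),\qquad Q_1(y,y'):=v_1(y)u_2(y')+u_1(y)v_2(y').
\]
Put $\delta_e(y,y'):=Q_e(y,y')-Q_e(y',y)$.

We first work under $P\otimes P$. The swap $S_r$ maps
$(A_1\times A_2)\cap\{\tau_r\le t\}$ onto itself. On that set it exchanges $y$ and
$y'$, and it preserves $\Psi$ almost surely. Hence
$\IE[\Psi^e\I_{A_1\times A_2}\I_{\{\tau_r\le t\}}\mid y,y']$ is symmetric in
$(y,y')$. By the intermediate value theorem, it equals $Q_e(y,y')$ where
$V(t)\ge V'(t)$. Therefore, almost surely on $\{V(t)\le V'(t)\}$,
\[
\delta_e(y,y')=\IE\big[\Psi^e\,\I_{A_1\times A_2}\I_{\{\tau_r>t\}}\mid y,y'\big].
\]
With the Cauchy--Schwarz inequality we obtain, on the same set,
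\begin{equation}\label{closed.eq}
\delta_0\ge0\qquad\text{and}\qquad\delta_1^2\le2\,\delta_0\,\{w(y)+w(y')\}.
\end{equation}
This is a closed relation between the values of $(u_1,u_2,v_1,v_2,w)$ at $y$ and at
$y'$. Apply Lemma~\ref{diag.lem} under $P(\cdot\mid J(t)=j)$ with $\xi=V(t)$. It
shows that \eqref{closed.eq} also holds $P_t^*$-almost surely. But $P_t^*$ is
symmetric and $\delta_0$ is antisymmetric. So $\delta_0=0$, and hence $\delta_1=0$,
$P_t^*$-almost surely. The left side of \eqref{cross.eq} equals
$\IE_t^*[Q_1(F-F')]=\IE_t^*[\delta_1F]$, and the claim follows.

\emph{Design (C).} Let $r>0$, and let $\mathcal A$ be the union of $\IQ$ and the
countable set in (C). Consider the signed measure
$B\mapsto\IE_t^*[\Psi\I_{C\times C}\I_B(F-F')]$ on $\FF_r\otimes\FF_r$. By
\eqref{cross.eq}, it vanishes on all measurable subsets of
$\{V(r)\le a\le V'(r)\}$ and of $\{V'(r)\le a\le V(r)\}$, for $a\in\mathcal A$.
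These countably many sets cover everything except $\{V(r)=V'(r)\notin\mathcal A\}$.
Within $C\times C$, the latter event is $P_t^*$-null by (C), because $X$ and $X'$ are
independent given $(y,y')$. So the signed measure is zero, and
\[
\IE_t^*\big[\Psi\,\I_{C\times C}(Z-Z')(F-F')\big]=0
\]
for $\FF_r$-measurable $Z$. Keep $Z$ fixed and let $r\uparrow t$. Then $C$ increases
to $\{J(t-)=J(t)=j\}$, which is almost surely $\{J(t)=j\}$. This gives \eqref{key.eq}
whenever $Z$ is measurable for some $\FF_r$ with $r<t$. A further factor depending on
$X(t)$ can be moved from $Z$ into $F$. A monotone class argument yields
\eqref{key.eq} for all $Z$.

\emph{Design (B).} Here $C=\{J(t)=j\}$. Take $B_1=\Omega$ and $B_2=\{V(r)>a\}$. On
$C\times C$ we have $\I_{A_1\times A_2}-\I_{A_2\times A_1}=Z-Z'$ for
$Z=\I_{\{V(r)\le a\}}$, and $J(r)=J'(r)=j$. So \eqref{cross.eq} gives \eqref{key.eq}
for every $Z=f(X(r))$. In particular,
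\begin{equation}\label{back.eq}
\IE[f(X(r))\mid\GG_t]=\IE[f(X(r))\mid X(t)]\quad\text{for all $t$ and rational }r<t.
\end{equation}
Now let $Z=f_1(X(r_1))Z_2$ with $Z_2=\prod_{i=2}^lf_i(X(r_i))$, for bounded $f_i$ and
rational $r_1<\dots<r_l<t$. Put $g:=\IE[f_1(X(r_1))\mid X(r_2)]$. By \eqref{back.eq}
at age $r_2$, the variables $Z$ and $gZ_2$ have the same conditional expectation given
$\GG_t$, and $gZ_2$ involves one age fewer. Induction gives $\IE[Z\mid\GG_t]=\bar Z$.
These products, multiplied by bounded functions of $X(t)$, span a dense subspace of
$L^2(\FF_t)$. This proves (a).

For (b), let $F$ be bounded with $\bar F=0$. Replacing $Z$ by $gZ_2$ changes
$(Z-\bar Z)F$ by
\[
\{f_1(X(r_1))-g\}\,Z_2F .
\]
The factor $Z_2F$ is $\GG_{r_2}$-measurable. It has conditional mean zero given
$X(r_2)$, because $\IE[F\mid\FF_t]=0$ by (a). The change is therefore orthogonal to
$\psi$, by the case of a single factor at age $r_2$. Induction and the same density
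argument complete the proof.
\end{proof}

As a consequence, the swaps separate the nuisance part of the score from its
efficient part.

\begin{Kor}\label{score.cor}
Let $P\in H_0$ satisfy (L) and one of (A), (B), (C). Then $\Delta_s\ell_0=0$
identically for every $s$, and $\ell_1$ is orthogonal to $\Inv$.
\end{Kor}

\begin{proof}
At each age $u$, a swap at most permutes the two pairs $(x(u-),x(u))$ and
$(x'(u-),x'(u))$. The variable $\ell_0$ is a sum over jumps, minus an integral over
age, of functions of $u$ and this pair. So $\Delta_s\ell_0=0$.

The map $H\mapsto\ell_1$ is linear and continuous from $L^2(dt\,dP)$ to $L^2(P)$. We
may thus assume $H=Z\I_{(a,b]}$ with $Z$ bounded and $\FF_a$-measurable. By the Markov
property, $Z_u:=\IE[Z\mid X(u)]=\IE[Z\mid\GG_u]$ is a reverse martingale in $u\ge a$.
Hence $\IE(Z_u-Z_{u'})^2=\IE Z_u^2-\IE Z_{u'}^2$ for $u<u'$. For almost every
$u\in(a,b]$ we have $\bar H(u,V(u))Y(u)=Z_uY(u)$ almost surely. For a partition
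$a=t_0<\dots<t_l=b$ with mesh $h$, the isometry for stochastic integrals now gives
\[
\Big\|\ell_1-\sum_{i<l}(Z-Z_{t_i})\{M(t_{i+1})-M(t_i)\}\Big\|^2
\le\|\alpha\|_\infty\sum_{i<l}\int_{t_i}^{t_{i+1}}\IE(Z_{t_i}-Z_u)^2du ,
\]
which is at most $\|\alpha\|_\infty h\,\IE Z^2$. The increment $M(t_{i+1})-M(t_i)$ is
$\GG_{t_i}$-measurable with conditional mean zero given $X(t_i)$. By
Theorem~\ref{inv.th}(b), each summand is orthogonal to $\Inv$. Let $h\to0$.
\end{proof}

\section{Test for Duration Dependence}

We observe independent histories $X_1,\dots,X_n$ with a common law, where $n\ge4$.

\subsection{Statistic and randomisation}\label{stat}

We set aside $n_0:=\lfloor\sqrt n\rfloor$ histories for a pilot estimate of $\alpha$.
The estimate has no influence on the validity of the test, and no rate of convergence
is required of it. With $\kappa:=\lceil\log\log n\rceil$, divide
$[0,1]\times[-\kappa,\kappa)^q$ into dyadic cells of side $2^{-\kappa}$. For a cell
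$c$, let $O_c$ and $E_c$ be the pilot averages of the occurrence
$\int\I_c(t,V(t))dN(t)$ and the exposure $\int\I_c(t,V(t))Y(t)dt$. Define
$\hat\alpha:=O_c/(E_c+n^{-1/8})$ on $c$, and $\hat\alpha:=0$ outside the cells. The
estimated score is
\[
\hat\ell:=\int H(t)\{dN(t)-\hat\alpha(t,V(t))Y(t)\,dt\}.
\]
The proof of the following is in Appendix~\ref{interm}.

\begin{Lem}\label{pilot.lem}
Under (L), the expectation of $\|\hat\ell-\ell\|^2_{L^2(P)}$ tends to zero.
\end{Lem}

Let $\bX$ be the vector of the other $n_1:=n-n_0$ histories. For $\phi$ on $\Omega$
and $\boldsymbol x\in\Omega^{n_1}$, write
$U\phi(\boldsymbol x):=n_1^{-1/2}\sum_i\phi(x_i)$. The test statistic is
$T:=U\hat\ell$.

Fix a distribution $\rho$ on $\IQ\cap[0,1]$ which gives positive mass to every point.
One \emph{step} on $\Omega^{n_1}$ draws a pair of distinct indices uniformly, draws
$s$ from $\rho$, and applies $S_s$ to that pair of histories with probability $1/2$.
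Let $m=m_n$ and $B=B_n$ be positive integers with
\[
m/n\to\infty\quad\text{and}\quad B\to\infty ,
\]
for instance $m=\lceil n\log n\rceil$. Starting from $\bX$, run $m$ steps to obtain
$\bX^0$. Starting from $\bX^0$, make $B$ independent runs of $m$ steps to obtain
$\bX^1,\dots,\bX^B$. The p-value is
\[
\hat p:=\frac{1+\#\{1\le b\le B:T(\bX^b)\ge T(\bX)\}}{B+1}.
\]

\subsection{Normality of the randomisation distribution}

Let $K$ be the transition operator of one step. If $P$ is swap invariant, each swap
acts on $L^2(P^{n_1})$ as a unitary involution, and its mean with the identity is an
orthogonal projection. As an average of such projections, $K$ is self-adjoint with
spectrum in $[0,1]$. We assume no spectral gap or mixing property of the chain.
Linear statistics nevertheless forget everything except their invariant part.

\begin{Sa}\label{clt.th}
Let $P$ be swap invariant, with $q$ arbitrary, and let $\phi\in L^2(P)$ be orthogonal
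to $\Inv$. If $m/n\to\infty$, then for every $\omega\in\IR$,
\[
\big\|K^me^{\mathrm i\omega U\phi}-e^{-\omega^2\|\phi\|^2/2}\big\|_{L^2(P^{n_1})}
\longrightarrow0 .
\]
Hence the conditional law of $U\phi(\bX^1)$ given $\bX^0$ converges weakly, in
probability, to $N(0,\|\phi\|^2)$.
\end{Sa}

\begin{proof}
Put $h_\psi:=\int\Delta_s\psi\,\rho(ds)$ and $L\psi(x):=\int h_\psi(x,x')P(dx')$. The
function $\Delta_s\psi$ is symmetric in its arguments and changes sign under $S_s$.
Thus $h_\psi$ has mean zero and
\begin{equation}\label{L.eq}
\langle L\psi,\phi\rangle
=\tfrac12\int\IE[\Delta_s\psi\,\{\phi(X)+\phi(X')\}]\,\rho(ds)
=\tfrac14\int\IE[\Delta_s\psi\,\Delta_s\phi]\,\rho(ds)
\end{equation}
for all $\psi,\phi\in L^2(P)$. So $L$ is bounded and self-adjoint with kernel $\Inv$,
and its range is dense in the orthogonal complement of $\Inv$. For centred
$\phi_1,\phi_2$ we have
$\|e^{\mathrm i\omega U\phi_1}-e^{\mathrm i\omega U\phi_2}\|\le|\omega|\,\|\phi_1-\phi_2\|$,
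and $K$ is a contraction. It therefore suffices to treat $\phi=L\psi$ with bounded
$\psi$. Then $\phi$ is bounded too.

By the definition of a step, $(I-K)U\psi$ is $n_1^{-1/2}/2$ times the U-statistic
with kernel $h_\psi$. The Hoeffding decomposition gives
\begin{equation}\label{hoeff.eq}
n_1(I-K)U\psi=U\phi+O_{L^2}(n^{-1/2}).
\end{equation}
For a function $f$ on $\Omega^{n_1}$, let $f^+$ be its value after one step from
$\bX\sim P^{n_1}$, and put $\nabla f:=f-f^+$. Reversibility gives
$\IE[g\,(I-K)f]=\tfrac12\IE[\nabla f\,\nabla g]$.

Write $G_\omega:=e^{\mathrm i\omega U\phi}$. Fix $\omega_0$ and define
\[
W:=K^{2m}G_{-\omega_0},\qquad\chi(\omega):=\IE[WG_\omega].
\]
Then $|W|\le1$ and $\chi(\omega_0)=\|K^mG_{\omega_0}\|^2$. By the spectral theorem,
\begin{equation}\label{slow.eq}
\tfrac12\IE|\nabla W|^2\le\sup_{0\le x\le1}x^{4m}(1-x)\le\frac1{4m}.
\end{equation}
Uniformly for $|\omega|\le|\omega_0|$,
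\begin{align*}
\chi'(\omega)=\mathrm i\,\IE[WG_\omega U\phi]
&\stackrel{(i)}{=}\frac{\mathrm in_1}2\,
\IE\big[\nabla U\psi\,\{W\nabla G_\omega+G_\omega^+\nabla W\}\big]+o(1)\\
&\stackrel{(ii)}{=}-\omega\,\IE\Big[WG_\omega\,\frac{n_1}2\,
\IE[\nabla U\psi\,\nabla U\phi\mid\bX]\Big]+o(1)\\
&\stackrel{(iii)}{=}-\omega\|\phi\|^2\chi(\omega)+o(1).
\end{align*}
Step (i) uses \eqref{hoeff.eq} and reversibility. For (ii), note that $\nabla U\psi$
and $\nabla U\phi$ are bounded by a constant times $n^{-1/2}$. By \eqref{slow.eq}, the
term with $\nabla W$ is thus $O(\sqrt{n/m})$. In the other term we insert
$\nabla G_\omega=G_\omega\{\mathrm i\omega\nabla U\phi+O(1/n)\}$. For (iii), the factor
$\frac{n_1}2\IE[\nabla U\psi\nabla U\phi\mid\bX]$ is the U-statistic with the bounded
kernel $\frac14\int\Delta_s\psi\Delta_s\phi\,\rho(ds)$. By \eqref{L.eq}, it converges in
$L^2$ to $\langle L\psi,\phi\rangle=\|\phi\|^2$.

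Put $a:=e^{-\omega_0^2\|\phi\|^2/2}$. Solving the differential equation gives
$\chi(\omega_0)=a\chi(0)+o(1)$. By the ordinary central limit theorem, both
$\chi(0)=\IE G_{-\omega_0}$ and $\IE K^mG_{\omega_0}=\IE G_{\omega_0}$ tend to $a$.
Thus $K^mG_{\omega_0}$ has mean tending to $a$ and squared norm tending to $a^2$,
which proves the assertion.
\end{proof}

\subsection{Swap test}

To cover alternatives unrelated to $H$, we add a component that is asymptotically
silent under $H_0$. This device is in the spirit of \citet{Gozalo1993} and
\citet{Fan2015}. Enumerate as $h_1,h_2,\dots$ the functions $\I_R-\I_R\circ S_s$,
where $s$ is rational and $R$ runs through a countable algebra that generates the
$\sigma$-algebra of $\Omega^2$. With $n_2:=\lfloor n/2\rfloor$ and a level
$\gamma\in(0,1)$, put
\[
\bar h_l:=\frac1{n_2}\sum_{i=1}^{n_2}h_l(X_{2i-1},X_{2i}),\qquad
c_l:=\sqrt{\frac{2\log(4l^2n/\gamma)}{n_2}} .
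\]
The \emph{swap test} rejects $H_0$ if
\[
\hat p\le\gamma-\gamma/n\qquad\text{or}\qquad|\bar h_l|>c_l\text{ for some }l\le n .
\]
Let $\Phi$ be the standard normal distribution function and
$z_\gamma:=\Phi^{-1}(1-\gamma)$.

\begin{Sa}\label{main.th}
\leavevmode
\begin{itemize}
\item[(a)] For every $q$, every $n\ge4$ and every $P\in H_0$, the swap test rejects
with probability at most $\gamma$.
\item[(b)] If $P\in H_1$ satisfies (A), (B) or (C), the rejection probability tends
to one.
\item[(c)] Let $P\in H_0$ satisfy (L) and one of (A), (B), (C), with $\sigma^2>0$.
For $c>0$, the rejection probability under $P_{c/\sqrt n}$ tends to
$\Phi(c\sigma-z_\gamma)$. For every sequence of tests with level $\gamma$ on $H_0$,
the upper limit of the power under $P_{c/\sqrt n}$ is at most
$\Phi(c\sigma-z_\gamma)$.
\end{itemize}
\end{Sa}

\begin{proof}
(a) By Lemma~\ref{swap.lem}, the chain is reversible for $P^{n_1}$. Given the pilot
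sample and $\bX^0$, the vectors $\bX,\bX^1,\dots,\bX^B$ are therefore independent and
identically distributed. So $\hat p\le\gamma-\gamma/n$ has probability at most
$\gamma-\gamma/n$. Each $h_l$ has mean zero and values in $[-1,1]$. By Hoeffding's
inequality, $|\bar h_l|>c_l$ has probability at most $\gamma/(2l^2n)$. These bounds
sum to less than $\gamma/n$.

(b) By Theorem~\ref{inv.th}(a), $P$ is not swap invariant. Hence some $h_l$ has a
non-zero mean. The average $\bar h_l$ converges to this mean, whereas $c_l\to0$.

(c) We first work under $P$. Put
$A:=U\ell_0(\bX^0)+\sqrt{n_1}\int(\hat\ell-\ell)dP$, a function of the pilot sample
and $\bX^0$. By Corollary~\ref{score.cor}, no step changes $U\ell_0$. Hence
\[
T(\bX)=A+U\ell_1(\bX)+r,\qquad T(\bX^b)=A+U\ell_1(\bX^b)+r_b ,
\]
where $r$ and $r_b$ are the centred versions of $U(\hat\ell-\ell)$ at $\bX$ and
$\bX^b$. Given the pilot sample, each of these vectors has the law $P^{n_1}$. So
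$\IE r^2=\IE r_b^2\to0$ by Lemma~\ref{pilot.lem}.

Given the pilot sample and $\bX^0$, the $T(\bX^b)-A$ are independent with a common
law. By Corollary~\ref{score.cor} and Theorem~\ref{clt.th}, this law converges weakly
to $N(0,\sigma^2)$ in probability. The limit is continuous and $B\to\infty$. By the
Dvoretzky--Kiefer--Wolfowitz inequality, the empirical distribution function of the
$T(\bX^b)-A$ then converges uniformly to $\Phi(\cdot/\sigma)$ in probability.
Therefore
\begin{equation}\label{pexp.eq}
\hat p=1-\Phi\big(U\ell_1(\bX)/\sigma\big)+o_P(1).
\end{equation}
Since $H$ and $\lambda$ are bounded, a Taylor expansion of \eqref{tilt.eq} and the law
of large numbers give
\begin{equation}\label{lan.eq}
\log\frac{dP_{c/\sqrt n}^n}{dP^n}
=\frac c{\sqrt n}\sum_{i=1}^n\ell(X_i)-\frac{c^2}2\IE\ell^2+o_P(1).
\end{equation}
This remains the likelihood ratio when the independent random numbers of the test are
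included. By contiguity, \eqref{pexp.eq} holds under $P_{c/\sqrt n}$ too. Because
$\IE[\ell\ell_1]=\sigma^2$ and $n_1/n\to1$, Le Cam's third lemma
\citep[Chapter~6]{vdVaart1998} gives $U\ell_1(\bX)\Rightarrow N(c\sigma^2,\sigma^2)$
under these alternatives. The second component of the test rejects with probability
tending to zero, again by contiguity. So the power tends to $\Phi(c\sigma-z_\gamma)$.

For the upper bound, define $\tilde P_\theta$ by \eqref{tilt.eq} with $\bar H(t,V(t))$
in place of $H(t)$. At a stopping time $\tau$, its density is the product of a function
of $(\tau,X(\tau\wedge\cdot))$ and a function $R(\tau,X(\tau\vee\cdot))$, which collects
the integrals over $(\tau,1]$. By Bayes' formula, \eqref{strong.eq} holds for
$\tilde P_\theta$ with the kernel proportional to $R(t,y)\Gamma(t,e;dy)$. Thus
$\tilde P_\theta\in H_0$. The expansion \eqref{lan.eq} holds for $\tilde P_{c/\sqrt n}$
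with $\ell_0$ in place of $\ell$. Subtracting,
\[
\log\frac{dP_{c/\sqrt n}^n}{d\tilde P_{c/\sqrt n}^n}
=\frac c{\sqrt n}\sum_{i=1}^n\ell_1(X_i)-\frac{c^2\sigma^2}2+o_P(1).
\]
As $\IE[\ell_0\ell_1]=0$, this converges to $N(-c^2\sigma^2/2,c^2\sigma^2)$ under
$\tilde P^n_{c/\sqrt n}$. Any test with level $\gamma$ on $H_0$ has level $\gamma$ under
$\tilde P_{c/\sqrt n}$, and the Neyman--Pearson lemma gives the bound.
\end{proof}

\citet{Radloff2021} raise the question of whether the statistics for different
transitions are asymptotically independent. For the present statistics they are.

\begin{Kor}\label{simul.cor}
Let $\hat p_1,\dots,\hat p_\nu$ be the p-values for $\nu$ different transitions, and
let $P$ satisfy the assumptions of Theorem~\ref{main.th}(c) for each of them. Under $P$
they are asymptotically independent and uniform, so that
$\sum_{i=1}^\nu\Phi^{-1}(\hat p_i)^2\Rightarrow\chi^2_\nu$.
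\end{Kor}

\begin{proof}
The martingales of different transitions have no common jumps, so the corresponding
variables $\ell_1$ are uncorrelated. Apply \eqref{pexp.eq} and the multivariate central
limit theorem.
\end{proof}

\section{Example: Mortality with severity markers}

\subsection{One marker}

Let the states be `alive', `dead' and `censored', and let $V$ measure cognitive
impairment. Dementia starts when $V$ first reaches a threshold, and $D(t)$ is the time
since then, or zero before. This is design (B). With $H=D$, Theorem~\ref{main.th} gives
a test that is consistent against any effect of the history beyond age and current
impairment. It is efficient against local mortality effects of the form
$\alpha(t,V(t))e^{\theta D(t)}$, $\theta>0$, provided that $\alpha$ is bounded and
$\sigma^2>0$. The marker need not be a semimartingale or have a transition density.

Now suppose that all persons are seen only at the ages $t_0<\dots<t_\nu$. We record
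$O_i:=V(t_i)$ if the person is in the active state at $t_i$, and $O_i:=J(t_i)$
otherwise. Swaps can no longer be carried out, but the first inequality in
\eqref{closed.eq} can still be checked.

\begin{Kor}\label{visits.cor}
In design (B) there is a test, based only on the visits, which has level $\gamma$ on
$H_0$ for every $n\ge4$ and is consistent against every law under which
$(O_0,\dots,O_\nu)$ is not a Markov chain.
\end{Kor}

\begin{proof}
For $1\le i\le\nu$ let $y:=(O_i,\dots,O_\nu)$. Let $G$ be the event that two persons
are active at $t_i$ and $V(t_i)\le V'(t_i)$. Enumerate as $h_1,h_2,\dots$ the functions
\[
\I_R(y,y')\,\I_G\,\big(\I_{\{V'(t_{i-1})\le a\}}-\I_{\{V(t_{i-1})\le a\}}\big),
\]
over all $i$, rational $a$, and $R$ in a countable generating algebra. Reject if
$\bar h_l>c_l$ for some $l\le n$. With $u(y):=P(V(t_{i-1})\le a\mid y)$, the mean of
this function is $\IE[\I_R\I_G\{u(y')-u(y)\}]$.

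Under $H_0$, Lemma~\ref{swap.lem} applies with $s=t_{i-1}$. So $\delta_0\ge0$ holds in
\eqref{closed.eq} for $r=t_{i-1}$, $t=t_i$ and the sets used for design (B). Hence all
means are at most zero, and Hoeffding's inequality gives the level.

Conversely, suppose that all means are at most zero. Then $u(y)\ge u(y')$ almost surely
on $G$. By Lemma~\ref{diag.lem} and symmetry, $u(y)$ is a function of $O_i$ for active
persons. For absorbed persons, $y$ itself is a function of $O_i$. So $O_{i-1}$ is
independent of $y$ given $O_i$, for every $i$. The reversed sequence, and hence the
sequence itself, is a Markov chain. Under the stated alternatives some mean is thus
positive, and the test is consistent.
\end{proof}

\subsection{Two markers, and the ordinary Markov property}

One may wish to add a second marker, say physical impairment. Let the states be `alive'
and `dead'. Denote by $\IW$ the law under which $V$ is a $q$-dimensional Brownian motion
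with standard normal initial value, stopped at an independent death time with intensity
one. The laws $P\ll\IW$ include Brownian markers with any bounded duration dependent
mortality. Let $\mathcal D\subset H_0$ consist of the laws with an absolutely continuous
initial distribution, death intensity $\alpha(t,V(t))$ and, until death,
\[
dV(t)=b(t,V(t))\,dt+dW(t).
\]
Here $W$ is a standard Brownian motion, and $b$ and $\alpha$ are bounded and infinitely
differentiable with bounded derivatives. The bounds may depend on the law.

\begin{Sa}\label{imposs.th}
Fix $n$ and a possibly randomised test based on $n$ complete histories. In each of the
following cases, its power is at most $\gamma$ against every $P\ll\IW$.
\begin{itemize}
\item[(a)] It is $q\ge2$, and the test has level $\gamma$ on $\mathcal D$.
\item[(b)] It is $q=1$, and the test has level $\gamma$ under all Markovian laws.
\end{itemize}
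\end{Sa}

The proof is in Appendix~\ref{impossproof}. As in \citet{Shah2020}, the past is stored
in the fine detail of the present value. We combine this with a resampling argument
\citep[see e.g.][]{Barber2020}. In (a), the stored information has to survive Brownian
noise of fixed size. Related phenomena are the non-Markovian limits of two-dimensional
diffusions in \citet{Lowther2009} and the continuous Markov martingales without the
strong Markov property in \citet{Beiglbock2021}.

\section{Discussion}

In the models studied here, the Markov hypothesis can be tested without smoothness when
histories meet. They do so in a finite state space and on the line. In designs (A)--(C),
finite-sample validity then costs no asymptotic power against the Cox-type alternatives.
Brownian markers in the plane do not meet, and a test there needs quantitative
assumptions, such as known bounds on the coefficients.

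The results have limits. Consistency and efficiency are proved for each fixed $P$, not
uniformly, and efficiency refers to the covariate $H$ and the sign chosen in advance. A
rejection refutes the Markov property of the whole observed history. It may be caused by
duration, by unobserved frailty or by memory in the marker, and the test does not
separate these. Measurement error in the marker is not covered, and we claim no
efficiency for the test from visits. Finally, the histories are identically distributed
on a common age interval. For insurance data with delayed entry, the test applies within
groups of persons who share an observation window.

\appendix

\section{Proofs of intermediate results}\label{interm}

\subsection{Auxiliary lemmas}

\begin{Lem}\label{diag.lem}
Let $(\xi,W)$ be a random vector in $\IR\times\IR^d$, and let $R\subset\IR^d\times\IR^d$
be closed. Suppose that, for an independent copy $(\xi',W')$, almost surely
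$\xi\le\xi'$ implies $(W,W')\in R$. If $W^*$ is a conditionally independent copy of $W$
given $\xi$, then $(W,W^*)\in R$ almost surely.
\end{Lem}

\begin{proof}
Let $\Sigma$ be the support of $(\xi,W)$. If $(a,w),(a',w')\in\Sigma$ and $a<a'$, then
$(w,w')\in R$. Otherwise, a product of neighbourhoods of the two points would contradict
the assumption.

For each open ball $O$ with rational centre and radius that meets $\Sigma$, put
$a_O:=\sup\{a:(a,w)\in O\cap\Sigma\text{ for some }w\}$. These numbers form a countable
set. If $a$ lies outside this set, every $(a,w')\in\Sigma$ is a limit of points of
$\Sigma$ with first coordinate larger than $a$. Since $R$ is closed, $(w,w')\in R$
whenever $(a,w),(a,w')\in\Sigma$. This proves the assertion on the event that $\xi$ is
none of the $a_O$.

A value $a_O$ of probability zero can be ignored. If it has positive probability, then
the law of $(W,W^*)$ given $\xi=a_O$ is that of $(W,W')$ given $\xi=\xi'=a_O$, and the
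assumption applies directly.
\end{proof}

\begin{Lem}\label{finite.lem}
For $q=0$, every Markovian law is strong Markov.
\end{Lem}

\begin{proof}
Put $\pi_j(t):=P(J(t)=j)$. Almost no path stays in $j$ throughout a rational interval on
which $\pi_j$ has a zero. So, outside a null set, $J(t)=j$ and $\pi_j(t)=0$ can hold
together only if $t=1$ or $t$ is a zero of $\pi_j$ that is isolated from the right. There
are countably many such zeros, and at each of them $J(t)=j$ has probability zero. Hence,
almost surely, $\pi_{J(t)}(t)>0$ for all $t$.

Where $\pi_j(t)>0$, define $\Gamma(t,j;\cdot):=P(X(t\vee\cdot)\in\cdot\mid J(t)=j)$.
Elsewhere use the constant path. The Markov property gives \eqref{strong.eq} for stopping
times with finitely many values. If $f$ depends on finitely many coordinates, then
$f(X(t\vee\cdot))$ is right-continuous in $t$, and so is $\Gamma f(t,j)$ at points with
$\pi_j(t)>0$. Dyadic approximation of $\tau$ from above and dominated convergence give
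\eqref{strong.eq} in general.
\end{proof}

\subsection{Proof of Lemma \ref{pilot.lem}}

Define $\mu(A):=\IE\int\I_A(t,V(t))Y(t)dt$, a measure of mass at most one. By the
Cauchy--Schwarz inequality,
$\|\hat\ell-\ell\|^2\le\|H\|_\infty^2\int(\hat\alpha-\alpha)^2d\mu$. Put
$\epsilon:=n^{-1/8}$. For a cell $c$, let $\bar\alpha_c$ be the $\mu$-average of $\alpha$
over $c$, and let $a_c:=\bar\alpha_c\,\mu(c)/(\mu(c)+\epsilon)$. Since
$\IE O_c=\bar\alpha_c\mu(c)$ and $\IE E_c=\mu(c)$, we have on $c$
\[
\hat\alpha-a_c=\frac{(O_c-\IE O_c)-a_c(E_c-\IE E_c)}{E_c+\epsilon}.
\]
As $\IE N(1)^2<\infty$, the second moment of this is $O(1/(n_0\epsilon^2))=O(n^{-1/4})$,
uniformly in $c$. Next, $\mu(c)(a_c-\bar\alpha_c)^2\le\|\alpha\|_\infty^2\epsilon$. The
number of cells is bounded by a power of $\log n$, so the sum of these terms tends to
zero. Finally, the step function with the values $\bar\alpha_c$ converges to $\alpha$ in
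$L^2(\mu)$, by martingale convergence and because the cells exhaust the space. \qed

\section{Impossibility (Theorem \ref{imposs.th})}\label{impossproof}

Let $\beta(P)$ be the rejection probability under $P^n$. With $d_{TV}$ for the total
variation distance, $|\beta(P)-\beta(P')|\le n\,d_{TV}(P,P')$. We also use that, among
$n$ uniform draws from $\nu$ labels, a label is repeated with probability at most
$n^2/\nu$.

\subsection{Two or more markers}

\emph{Bounded measurable coefficients.} Let $b$ and $\alpha\ge0$ be only bounded and
measurable, with an absolutely continuous initial law. Mollified versions converge
boundedly and Lebesgue-almost everywhere. The Girsanov densities with respect to $\IW$
then converge in probability, and in $L^1$ by Scheff\'e's lemma. So $\beta\le\gamma$ for
these laws as well.

\emph{Decomposition of $P$.} Under $\IW$, the history is a function of a complete
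Brownian path $w$ on $[0,1]$ and an independent variable $\zeta$, the minimum of a
standard exponential time and $2$. Regard $f:=dP/d\IW$ as a function of $(w,\zeta)$. For
an integer $k$, and independent standard normal $\xi_0,\dots,\xi_k\in\IR^q$ and
$\xi\in\IR$, define the noisy record
\[
z:=\big((w(l/k)+\xi_l/k)_{0\le l\le k},\ \zeta+\xi/k\big).
\]
Let $\IW_z$ be the conditional law of the history given $z$ under $\IW$. Given $z$, the
variables $w$ and $\zeta$ remain independent. The law of $w$ is Wiener measure reweighted
by Gaussian functions of the $w(l/k)$. As a Doob transform, it is a diffusion with unit
noise, a normal initial law and a drift $b_z(t,v)$ which is affine in $v$, with
coefficients bounded in $t$. The likelihood of $\zeta\in[0,2]$ is bounded above and away
from zero, so $\zeta$ has a bounded hazard $\alpha_z(t)$ on $[0,1]$.

Let $c_z$ be the polygon through the recorded marker values. As $k\to\infty$, we have
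$\sup_t|c_z(t)-w(t)|\to0$ and $\xi/k\to0$ in probability. Every bounded continuous
function of $(w,\zeta)$, and hence every integrable one, is thus an $L^1$-limit of
functions of $z$. It follows that $f_k:=\IE_\IW[f\mid z]\to f$ in $L^1$. Let $\pi_k$ be
the law of $z$ when $(w,\zeta)$ has density $f$. Then
\[
P_k:=\int\IW_z\,\pi_k(dz)\quad\text{satisfies}\quad
d_{TV}(P_k,P)\le\|f_k-f\|_1\to0 .
\]
Moreover, for $\delta>0$, the conditional probability
$e_\delta(z):=\IW(\sup_t|c_z(t)-w(t)|\ge\delta\mid z)$ tends to zero in probability. So
$\int e_\delta\,d\pi_k=\IE_\IW[f\,e_\delta(z)]\to0$.

\emph{Disjoint tubes.} Fix $\nu$ and draw independent $(w_i,\zeta_i)$, $i\le\nu$, with
density $f$, together with their records $z_i$. Put $\bar P:=\nu^{-1}\sum_i\IW_{z_i}$. For
$q\ge2$, a Brownian motion started away from the origin never hits it. By absolute
continuity,
\[
d_\nu:=\min_{i\ne l}\ \min_{0\le t\le1}|w_i(t)-w_l(t)|>0\quad\text{a.s.}
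\]
The tubes $\{(t,v):|v-c_{z_i}(t)|\le\delta\}$, $i\le\nu$, are therefore disjoint, except
on an event whose probability has upper limit at most $\Pr(d_\nu\le3\delta)$ as
$k\to\infty$.

If they are disjoint, define $(b,\alpha):=(b_{z_i},\alpha_{z_i})$ on the $i$th tube and
$(b,\alpha):=(0,1)$ elsewhere. These coefficients are bounded and measurable. Started from
the initial law of $\IW_{z_i}$, the resulting law has the same Girsanov density as
$\IW_{z_i}$ on the event that the marker stays inside the $i$th tube while the person is
alive. The two laws are thus within distance $e_\delta(z_i)$. Starting from the average
of the initial laws, we conclude that
\[
\beta(\bar P)\le\gamma+\frac n\nu\sum_{i=1}^\nu e_\delta(z_i).
\]

\emph{Resampling.} Draw $n$ histories from $\bar P$ by first drawing their labels $i$.
Given that the labels are distinct, and averaged over the $z_i$, the histories are
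independent with law $P_k$. Hence $\beta(P_k)\le\IE\beta(\bar P)+n^2/\nu$. Letting
$k\to\infty$ gives
\[
\beta(P)\le\gamma+\Pr(d_\nu\le3\delta)+n^2/\nu .
\]
Now let $\delta\to0$ and then $\nu\to\infty$. This proves (a). \qed

\subsection{One marker and the ordinary Markov property}

Let $\mu_i$ be the natural probability measure on the Cantor set in $[0,1]$ that consists
of two copies of itself scaled by $1/(i+2)$. This set has Hausdorff dimension
$\log2/\log(i+2)$, and $\mu_i$ vanishes on sets of smaller dimension. So any translated
and rescaled versions of $\mu_i$ and $\mu_l$ are mutually singular for $i\ne l$.

Draw histories $x_1,\dots,x_\nu$ independently from $P$, and let $\eta>0$. Under $\bar P$,
choose a label $i\le\nu$ uniformly and add the constant $\eta\xi$, with $\xi\sim\mu_i$, to
the marker path of $x_i$. For each fixed $t$, the laws of $V(t)$ under the different labels
are mutually singular. So $V(t)$ almost surely determines the label, the shift and hence
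the whole history. Thus $\bar P$ is Markovian and $\beta(\bar P)\le\gamma$.

Let $P^{(u)}$ be $P$ with the marker shifted by $u$. The law $P$ has a density with respect
to the product of Lebesgue measure for $V(0)$ and the $\IW$-law of $(J,V-V(0))$. By
continuity of translations in $L^1$,
$\epsilon(\eta):=\sup_{|u|\le\eta}d_{TV}(P^{(u)},P)\to0$ as $\eta\to0$. Given distinct
labels, and averaged over the $x_i$, the $n$ histories from $\bar P$ are independent, each
with a law within $\epsilon(\eta)$ of $P$. Hence
$\beta(P)\le\gamma+n\,\epsilon(\eta)+n^2/\nu$. Letting $\eta\to0$ and $\nu\to\infty$
proves (b). \qed

\end{document}
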